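# Log-Determinant Privacy Composition for Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian analysis is often published as thousands of posterior draws, and existing privacy accounting charges for each draw separately. We show that this can be exponentially pessimistic against an attacker who is uncertain about the membership of the other records. For every prior, likelihood and pool of records, $L$ draws reveal at most $3\log\det(I+LW_{\rm tot}/4)$ nats about a secret random half of the pool. Here $W_{\rm tot}$ is the covariance matrix of the per-record log-likelihoods. This follows from an adaptive composition theorem that also covers Gibbs samplers, Langevin chains and Thompson sampling. For Gaussian process (GP) regression we prove a converse for every kernel and design. At fixed ridge, the two bounds determine the optimal membership leakage within a factor $O(\log(2+L))$ and separate its mean and covariance channels. For Matérn-$\nu$ kernels in dimension $d$ they match up to constants, and average leakage vanishes exactly when $L=o(n^{2\nu/d})$. For squared-exponential kernels it vanishes whenever $\log L=o(n^{1/(d+1)})$. No extra regularisation or noise is needed.

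## 1 INTRODUCTION

The randomness of a posterior draw can hide individual training records (Wang et al., 2015; Dimitrakakis et al., 2017). Maciazek (2026) quantified this for GP regression. That work bounds the Rényi differential privacy (DP) of one sample path by a mean term and a covariance term, and multiplies the bound by $L$ for $L$ paths. A small bound therefore requires a ridge that grows with $L$. Its experiments use a more realistic attacker, who does not know the rest of the training set, but its theory treats only the worst case.

We ask how many draws from an unmodified posterior can be published before such an attacker learns who was in the data. Repeated draws mostly measure the same linear combinations of the membership indicators with increasing precision. Once a combination is known more precisely than its sampling fluctuation, further precision costs only logarithmically. We prove that this holds in every Bayesian model, without asymptotics, log-concavity or bounded likelihoods.

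**Threat Model and Main Contributions.** The attacker knows a pool of $n$ records. Each enters the training set by an independent, secret, fair coin. The attacker sees all released draws and is computationally unbounded. Our guarantees are averages over records, so they are weaker than DP.

1. We prove an adaptive composition theorem in which a log-determinant replaces the usual sum of per-release costs (Theorem 3.1). We give a converse under a curvature condition (Theorem 3.4).
2. Every model with $s$-smooth log-likelihoods leaks $O((nL)^{d/(2s+d)})$ nats in total (Corollary 3.3). This includes GPs whose hyperparameters are sampled from their posterior.
3. For GP regression with any kernel and design, leakage is governed in both directions by $S+S\circ S$, where $S$ is the smoother matrix (Theorem 4.1). This gives sharp Matérn rates and shows that the covariance channel can dominate.

**Prior Work.** Zhou and Liu (2026) give a general Rényi framework for posterior sampling. Dong et al. (2019) study optimal worst-case composition of exponential mechanisms. Both concern an attacker who knows all other records.

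Our leakage measure is a form of conditional mutual information (Steinke and Zakynthinou, 2020) and of PAC privacy (Xiao and Devadas, 2023). The latter work uses a log-determinant bound for one release with added Gaussian noise. Zhu et al. (2026) obtain linear adaptive composition by recalibrating such noise in every round. For a single Gibbs-posterior draw, leakage is tied to generalisation error (Wang et al., 2016; Aminian et al., 2021), and Lemma A.2 is a conditional form of that observation.

Log-determinant bounds in terms of Fisher information are classical for parameters with a smooth prior (Clarke and Barron, 1990; Aras et al., 2019). They do not apply to membership bits. Our proof uses an auxiliary Gaussian observation, a device from stochastic localisation (Eldan, 2020; El Alaoui and Montanari, 2022). The log-likelihood covariance matrix appears as the W-kernel in Iba (2023).

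Our mean-channel attack follows tracing attacks (Sankararaman et al., 2009; Dwork et al., 2015). It uses a stationarity equation, as do the reconstruction methods of Haim et al. (2022) and Wynne (2025). To our knowledge, a non-asymptotic log-determinant composition theorem for posterior sampling was not previously known, nor were matching membership bounds for GP draws.

## 2 PROBLEM SETUP

Fix records $z_1,\dots,z_n$. Let $b$ be uniform on $\{\pm1\}^n$ and let the training set be $D_b=\{z_i:b_i=1\}$. For a transcript $\theta_{1:L}$, define the total information and the average membership leakage by

$$\mathcal I=I(b;\theta_{1:L}),\qquad \mathcal A=\frac1n\,\mathbb E|a|^2,\qquad a=\mathbb E[b\mid\theta_{1:L}].$$

If the pool is random, both quantities are computed conditionally on it and then averaged. Lemma A.1 gives $n\mathcal A\le2\mathcal I$.

The quantity $\mathcal A$ controls every membership attack. Suppose that an attack outputs decisions $\varphi_i\in\{0,1\}$. Its average true- and false-positive rates satisfy $\mathrm{TPR}-\mathrm{FPR}=\frac2n\mathbb E\langle a,\varphi\rangle$ and $\mathrm{TPR}+\mathrm{FPR}=\frac2n\mathbb E|\varphi|^2$. Hence

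$$(\mathrm{TPR}-\mathrm{FPR})^2\le2\mathcal A\,(\mathrm{TPR}+\mathrm{FPR}).$$

Conversely, the attack $\varphi_i=\mathbf 1\{a_i>0\}$ achieves $\mathrm{TPR}-\mathrm{FPR}\ge\mathcal A$. For an i.i.d. pool, upper bounds on $\mathcal A$ also apply to the weaker attacker of Carlini et al. (2022), who knows only the target and the data distribution.

**Definition 2.1.** A release is *exponential* if, given $b$ and $\theta_{<l}$, the law of $\theta_l$ is

$$P_{l,b}(d\theta)=\exp\{\langle b,T_l(\theta)\rangle-\psi_l(b)\}\,\nu_l(d\theta). \tag{1}$$

The statistic $T_l$, the measure $\nu_l$ and the normaliser $\psi_l$ may depend on $\theta_{<l}$. We abbreviate $T_l(\theta_l)$ to $T_l$.

Consider a Bayesian model with finite log-likelihoods $\ell(\theta)=(\ell_1(\theta),\dots,\ell_n(\theta))$ and proper posteriors. Its posterior is proportional to $\pi(d\theta)\exp\sum_i\frac{1+b_i}2\ell_i(\theta)$, so it has the form (1) with $T=\ell/2$. The same holds for each Gibbs update (compare Foulds et al., 2016). An unadjusted Langevin step is Gaussian with mean affine in $b$, so it is also exponential.

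For positive semidefinite $V$, write $\|u\|_V^2=u^\top Vu$ and

$$\Gamma(V)=\log\det(I+V),\qquad N(V)=\operatorname{tr}V(I+V)^{-1}.$$

Both functions are monotone, concave and subadditive, and $N\le\Gamma\le\operatorname{tr}$. Multiplying $V$ by $t\ge1$ increases either by at most a factor $t$. The symbol $\circ$ denotes the entrywise product, which preserves the order of positive semidefinite matrices.

## 3 LOG-DETERMINANT BOUNDS FOR POSTERIOR SAMPLING

**Main Composition Bound.** Below, $c_l\in\mathbb R^n$ is any centring determined by $\theta_{<l}$.

**Theorem 3.1.**

*(a) For an exponential release, suppose that $V=\sum_l\mathbb E(T_l-c_l)(T_l-c_l)^\top$ is finite. Then*

$$\mathcal I\le\Gamma(V)+2N(V)\le3\log\det(I+V).$$

*(b) Let $V_l\succeq0$ be determined by $\theta_{<l}$. Suppose that one of the following holds:*

- *(i) the release is exponential and $\mathbb E[(T_l-c_l)(T_l-c_l)^\top\mid\theta_{<l}]\preceq V_l$ for all $l$;*
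- *(ii) the conditional laws satisfy $\mathrm{KL}(P_{l,b}\|P_{l,b'})\le\frac1{32}\|b-b'\|_{V_l}^2$ for all $l,b,b'$.*

*Then*

$$\mathcal I\le12\,\mathbb E\log\det\Big(I+\sum_lV_l\Big).$$

The proof is in Appendix A. Additive accounting corresponds to $\operatorname{tr}V$, whereas the theorem charges each large eigenvalue only its logarithm. Part (b) takes the log-determinant along the sequence of models actually chosen, before averaging. Neither part requires a Markov chain to have mixed.

The bound also tolerates side knowledge. Suppose that the attacker knows all bits outside a set $J$. Applying (a) conditionally and using concavity gives

$$I(b_J;\theta_{1:L}\mid b_{J^c})\le3\Gamma(V_{JJ}).$$

Every subgroup therefore has its own guarantee.

**Independent Draws.** Let $W_{\rm tot}=\operatorname{Cov}\ell(\theta_1)$ and $W=\mathbb E\operatorname{Cov}(\ell(\theta_1)\mid b)$, and assume that they are finite.

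**Corollary 3.2.** *In any Bayesian model, $L$ independent posterior draws satisfy*

$$\mathcal I\le3\,\Gamma\big(\tfrac L4W_{\rm tot}\big)\qquad\text{and}\qquad \mathcal I\le3\,\Gamma\big(\tfrac14W_{\rm tot}+\tfrac{L-1}2W\big).$$

*Proof.* For the first bound take $c_l=\mathbb ET_1$. For the second take $c_1=\mathbb ET_1$ and $c_l=T_{l-1}$ for $l\ge2$. ∎

**Smooth Models.** Let $z_i=(x_i,y_i)$ with $x_i\in[0,1]^d$. Suppose that, up to terms free of $\theta$,

$$\ell_i(\theta)=\sum_{j=1}^qu_j(y_i)\,h_j(\theta,x_i).$$

This form includes density estimation, classification and exponential-family regression. Let $C^s$ be the Hölder space of order $s>0$.

**Corollary 3.3.** *Release $L$ posterior draws or Gibbs updates, with priors and functions $h_j$ that may be chosen adaptively. Suppose that for every $l$*

$$\frac1n\sum_{i,j}\mathbb E\big[u_j(y_i)^2\|h_j(\theta_l,\cdot)\|_{C^s}^2\big]\le R.$$

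*Then $\mathcal I\le C_{s,d,q}\,(nLR)^{d/(2s+d)}$. For bounded $R$, it follows that $\mathcal A\to0$ whenever $L=o(n^{2s/d})$.*

For example, take regression with Gaussian noise, and let the true function be drawn from a prior with $\mathbb E\|f\|_{C^s}^4<\infty$. Each posterior draw is marginally a prior draw, so $R$ is bounded. Hierarchical GPs, deep GPs and Bayesian neural networks are covered whenever they meet this moment condition, even if their sampled hyperparameters or weights are released. Corollary 4.2 shows that the exponent cannot be improved.

**A Converse.** Let the draws be conditionally i.i.d. from one family (1), and put $m(b)=\mathbb E[T_1\mid b]$.

**Theorem 3.4.** *Suppose that $\mathbb E\operatorname{Cov}(T_1\mid b)\preceq H_0$ and that, for some $\kappa>0$ and all $b,b'$,*

$$\langle b-b',m(b)-m(b')\rangle\ge\kappa\|b-b'\|_{H_0}^2.$$

*Then $n\mathcal A\ge\frac12N(\kappa^2LH_0)$.*

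The left side of the displayed condition is the symmetrised KL divergence between two posteriors.

## 4 PRIVACY ACCOUNTING AND MEMBERSHIP INFERENCE FOR GPs

Let $k$ be any kernel with $k(x,x)\le1$, and let $X=(x_1,\dots,x_n)$ be any design. The pool follows the model

$$f_*\sim\mathcal{GP}(0,\sigma^2k),\qquad y_i=f_*(x_i)+\xi_i,\qquad \xi_i\overset{\rm iid}\sim\mathcal N(0,\lambda^2).$$

We release $L$ entire sample paths from the exact posterior given $D_b$. Put $r=\lambda/\sigma$ and $\rho=1+r^{-2}$, and define

$$S=k(X,X)\big(k(X,X)+r^2I\big)^{-1},\qquad H=S+S\circ S.$$

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every kernel, design and $L\ge1$,*

$$c\rho^{-3}N(LH)\;\le\;n\mathcal A\;\le\;2\mathcal I\;\le\;C\rho^2\,\Gamma(LH).$$

*Moreover, $\Gamma(LH)\le(1+\log(1+2L))\,N(LH)$.*

*The upper bound also holds for a fixed $f_*$ in the reproducing kernel Hilbert space $\mathcal H_k$ and independent centred noise. In that case $C$ depends on $\|f_*\|_{\mathcal H_k}/\sigma$ and $\max_i\mathbb E\xi_i^4/\lambda^4$.*

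The proof is in Appendix B. The terms $S$ and $S\circ S$ correspond to the mean and covariance channels identified by Maciazek (2026). Each has its own attack.

**Corollary 4.2.** *Fix $r$. In (a) and (b), also fix the kernel on $[0,1]^d$.*

*(a) For a Matérn-$\nu$ kernel and i.i.d. covariates with a bounded density, uniformly in $n$ and $L$,*

$$\mathcal A\asymp\min\Big\{1,\ \big(L/n^{2\nu/d}\big)^{d/(2\nu+d)}\Big\}.$$

*The upper bound holds for every design.*

*(b) For a squared-exponential kernel and every design, $\mathcal A\lesssim n^{-1}\log^{d+1}(2+nL)$.*

*(c) Let $k(x,x')=x^\top x'$ on the unit sphere of $\mathbb R^d$, with $n\ge d$. Suppose that $\frac n{2d}I\preceq\sum_ix_ix_i^\top\preceq\frac{2n}dI$ and $\sum_{i\ne j}(x_i^\top x_j)^4\le30n^2/d^2$. Then, uniformly in $n,d,L$,*

$$N(LH)\asymp d+\min\{Ld^2/n,\ d^2,\ n\}.$$

The conditions in (c) are typical of uniform random points when $n/d$ is large. The second term is the covariance channel. For $1\ll d\ll n$ it dominates once $L\gg n/d$.

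**Comparison with Worst-Case Accounting.** Suppose that the attacker knows every bit except the target's. Apply Theorem 4.1 to a pool of one record, using as prior the recentred posterior given the known members. If $k(x,x)=1$, its kernel variance at the target is at least $(1+n/r^2)^{-1}$. This attacker therefore has constant advantage by $L=n$. For the squared-exponential kernel, an attacker who knows only the pool needs $\exp(\Omega(n^{1/(d+1)}))$ draws.

**Adaptive Releases.** Run GP Thompson sampling for $n$ rounds, with ridge $r$ and covariance scales $\sigma_t\ge\sigma$, and publish every path and action. Let the response in round $t$ be $u_t+b_tv_t$, where $u_t,v_t$ are known functions of the action and $|v_t|\le M$. The secret bit says which of two possible responses occurred.

**Corollary 4.3.** *For a squared-exponential kernel on $[0,1]^d$ and fixed $r,\sigma,M$, this transcript has $\mathcal A=O(n^{-1/2}\log^{d+1}n)$.*

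Average leakage thus tends to zero, although the worst-case budget in Maciazek (2026) grows with the horizon.

## 5 PRIVACY VS. UTILITY

In the model of Section 4, $f_*$ and the released paths are i.i.d. given the training set. For every square-integrable functional $g$,

$$\mathbb E\Big(\frac1L\sum_lg(f_l)-g(f_*)\Big)^2=\Big(1+\frac1L\Big)\,\mathbb E\operatorname{Var}\big(g(f_*)\mid D_b\big).$$

The right side is $1+1/L$ times the non-private Bayes risk. This applies to point predictions and to the excursion indicators $g(f)=\mathbf 1\{f(x)\ge t\}$.

For a Matérn kernel, take any $L\to\infty$ with $L=o(n^{2\nu/d})$. The release then attains the Bayes risk with asymptotic constant one, while $\mathcal A\to0$. The ridge keeps its correct value, so the posterior remains calibrated. By comparison, Maciazek (2026) obtains the stronger DP guarantee together with consistency, using a polynomially growing ridge.

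## 6 DISCUSSION AND LIMITATIONS

Our bounds concern averages over records or subgroups. An isolated record may be exposed while $\mathcal A$ is small. The membership coins must also stay secret.

The logarithmic gap in Theorem 4.1 cannot be removed by replacing $\Gamma$ with $N$. For a constant kernel, $N(LH)\le1$. However, the $2^n$ posteriors are almost surely distinct, so $n\mathcal A\to n$ as $L\to\infty$.

The GP lower bound assumes a correctly specified model, and we have not optimised the dependence on $r$. Metropolis accept/reject steps are not of the form (1).

**Conclusions.** Under uncertainty about membership, the cost of repeated posterior sampling is at most a log-determinant, in every Bayesian model. For GP regression this accounting is tight up to a logarithm for every kernel, and up to constants for Matérn kernels.

# Supplementary Materials

## A PROOF OF THE COMPOSITION BOUND

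**Lemma A.1.** *For any $\sigma$-field $\mathcal F$ and any $\mathcal F$-measurable $V\succeq0$,*

$$\mathbb E\big|\mathbb E[b\mid\mathcal F]\big|^2\le2I(b;\mathcal F),\qquad \mathbb E\,b^\top V(I+V)^{-1}b\le4I(b;\mathcal F)+\mathbb E\Gamma(V).$$

*Proof.* Let $\mu$ be the conditional law of $b$ and let $\mu_0$ be uniform. The Donsker–Varadhan inequality states that

$$\mathbb E_\mu g\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^g.$$

Also $\mathbb E_{\mu_0}e^{\langle u,b\rangle}\le e^{|u|^2/2}$. Taking $g(b)=\langle\mathbb E_\mu b,b\rangle$ and averaging gives the first claim.

For the second, take $g(b)=b^\top Pb/4$ with $P=V(I+V)^{-1}$. For standard Gaussian $Z$,

$$\mathbb E_{\mu_0}e^g=\mathbb E_Z\mathbb E_{\mu_0}e^{\langle P^{1/2}Z,b\rangle/\sqrt2}\le\det(I-P/2)^{-1/2}\le\det(I-P)^{-1/4}=e^{\Gamma(V)/4}.$$

Here we used $1-p/2\ge\sqrt{1-p}$ on $[0,1]$. ∎

**Lemma A.2 (One release).** *Let $\mathcal G\supseteq\sigma(\theta_{<l})$, and suppose that $\theta_l$ has law (1) given $(b,\mathcal G)$. Put $\delta=\mathbb E[b\mid\mathcal G,\theta_l]-\mathbb E[b\mid\mathcal G]$. If $T_l$ is conditionally integrable, then*

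$$I(b;\theta_l\mid\mathcal G)\le\mathbb E\langle\delta,T_l-c_l\rangle.$$

*Proof.* Work conditionally on $\mathcal G$. By Jensen's inequality, the logarithm of the marginal density of $\theta_l$ is at least $\langle\mathbb Eb,T_l\rangle-\mathbb E\psi_l(b)$. Subtract this from the logarithm of the density in (1) and take expectations. The normalisers cancel, so the mutual information is at most

$$\mathbb E\langle b-\mathbb Eb,T_l\rangle=\mathbb E\langle b-\mathbb Eb,T_l-c_l\rangle.$$

Since $T_l-c_l$ is observed, we may replace $b$ by its conditional mean given $\theta_l$. ∎

### A.1 Proof of Theorem 3.1(a)

Give the attacker the additional observation $U=V^{1/2}b+Z$, with $Z$ independent and standard Gaussian. Put

$$F=I(b;U,\theta_{1:L}),\qquad a_l=\mathbb E[b\mid U,\theta_{\le l}].$$

Then $\mathcal I\le F\le n\log2$. The Gaussian maximum-entropy bound gives $I(b;U)\le\Gamma(V)/2$. By the chain rule, Lemma A.2, Cauchy–Schwarz and orthogonality of martingale increments,

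$$F-\tfrac12\Gamma(V)\le\sum_l\mathbb E\langle a_l-a_{l-1},T_l-c_l\rangle\le\big(\mathbb E\|a_L-a_0\|_{I+V}^2\big)^{1/2}N(V)^{1/2}. \tag{2}$$

The best linear estimator of $b$ from $U$ has error covariance $(I+V)^{-1}$. Hence $\operatorname{Cov}(b-a_0)\preceq(I+V)^{-1}$, which gives

$$\mathbb E\|a_L-a_0\|_V^2\le\mathbb E\|b-a_0\|_V^2\le N(V),\qquad \mathbb E|a_0|^2\ge N(V).$$

By Lemma A.1,

$$\mathbb E|a_L-a_0|^2=\mathbb E|a_L|^2-\mathbb E|a_0|^2\le2F-N(V).$$

Adding these bounds gives $\mathbb E\|a_L-a_0\|_{I+V}^2\le2F$. Substitution in (2) yields

$$F\le\tfrac12\Gamma(V)+\sqrt{2FN(V)}\le\tfrac12\Gamma(V)+\tfrac12F+N(V).$$

Rearranging proves the claim. ∎

### A.2 Proof of Theorem 3.1(b)

Put $A_l=I+\sum_{j\le l}V_j$ and $\Lambda=\mathbb E\log\det A_L$. We may assume $\Lambda<\infty$.

Before round $l$, give the attacker $U_l=V_l^{1/2}b+4Z_l$. The $Z_l$ are i.i.d. standard Gaussian vectors, independent of $(b,\theta_{1:L})$. Define

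$$\mathcal G_l=\sigma(\theta_{<l},U_{\le l}),\qquad\mathcal F_l=\sigma(\theta_{\le l},U_{\le l}).$$

The chain rule gives $\mathcal I\le F:=I(b;\mathcal F_L)=F_U+F_\theta$, where

$$F_U=\sum_lI(b;U_l\mid\mathcal F_{l-1}),\qquad F_\theta=\sum_lI(b;\theta_l\mid\mathcal G_l).$$

**Cost of the additional observations.** Stack the matrices $V_l^{1/2}$ vertically to form $M$. Let $q_l$ be the conditional density of block $l$, given the earlier blocks, under $\mathcal N(0,16(I+MM^\top))$. It depends only on $V_{\le l}$ and $U_{<l}$, so it is $\mathcal F_{l-1}$-measurable.

Replacing the true predictive density of $U_l$ by $q_l$ can only increase the expected log-likelihood ratio that defines $I(b;U_l\mid\mathcal F_{l-1})$. Sum over $l$ and integrate over the $Z_l$ first. This gives

$$F_U\le\mathbb E\,\mathrm{KL}\big(\mathcal N(Mb,16I)\,\big\|\,\mathcal N(0,16(I+MM^\top))\big)\le\tfrac12\Lambda+\tfrac1{32}\mathbb E\,b^\top(I-A_L^{-1})b.$$

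By Lemma A.1,

$$F_U\le\tfrac{17}{32}\Lambda+\tfrac18F. \tag{3}$$

**Remaining uncertainty.** For square-integrable $Y$ and independent standard Gaussian $Z$, Guo et al. (2005) prove

$$I(Y;Y+Z)=\frac12\int_0^1\mathbb E\big|Y-\mathbb E[Y\mid\sqrt tY+Z]\big|^2dt.$$

The integrand is nonincreasing in $t$. Applying this conditionally to $Y=V_l^{1/2}b/4$ gives

$$\sum_l\mathbb E\big\|b-\mathbb E[b\mid\mathcal G_l]\big\|_{V_l}^2\le32F_U. \tag{4}$$

**Case (i).** Let $\delta_l=\mathbb E[b\mid\mathcal F_l]-\mathbb E[b\mid\mathcal G_l]$. These are increments of one martingale, and $V_j$ is $\mathcal G_j$-measurable. Orthogonality, Lemma A.1, (4) and (3) give

$$\sum_l\mathbb E\|\delta_l\|_{A_l}^2=\sum_l\mathbb E|\delta_l|^2+\sum_j\sum_{l\ge j}\mathbb E\|\delta_l\|_{V_j}^2\le2F+32F_U\le6F+17\Lambda.$$

Concavity of $\log\det$ gives $\operatorname{tr}A_l^{-1}V_l\le\log\det A_l-\log\det A_{l-1}$. Since $A_l$ is determined by $\theta_{<l}$, it follows that

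$$\sum_l\mathbb E\|T_l-c_l\|_{A_l^{-1}}^2\le\Lambda.$$

Lemma A.2 and Cauchy–Schwarz now yield

$$F_\theta\le\sqrt{(6F+17\Lambda)\Lambda}\le\tfrac1{16}(6F+17\Lambda)+4\Lambda.$$

Adding (3) gives $F\le\frac12F+\frac{179}{32}\Lambda$. Hence $F\le12\Lambda$.

**Case (ii).** Let $b'$ be a conditionally independent copy of $b$ given $\mathcal G_l$. Convexity of KL gives

$$I(b;\theta_l\mid\mathcal G_l)\le\mathbb E\,\mathrm{KL}(P_{l,b}\|P_{l,b'})\le\tfrac1{16}\mathbb E\big\|b-\mathbb E[b\mid\mathcal G_l]\big\|_{V_l}^2.$$

By (4), $F\le3F_U$. Then (3) gives $F\le3\Lambda$. ∎

### A.3 Proof of Theorem 3.4

Let $e=L^{-1}\sum_lT_l-m(b)$. Then $\mathbb E[e\mid b]=0$ and $\mathbb Eee^\top\preceq H_0/L$.

Use coordinates in an orthonormal eigenbasis of $H_0$, with eigenvalues $\gamma_j$. In these coordinates $\mathbb Eb_j^2=1$. Put $\alpha_j=\mathbb Ea_j^2=\mathbb Ea_jb_j$ and

$$Q=L\,\mathbb E\|b-a\|_{H_0}^2=\sum_jL\gamma_j(1-\alpha_j).$$

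Apply the curvature condition to two conditionally independent copies of $b$ given the transcript. This gives

$$\kappa Q/L\le\mathbb E\langle b-a,m(b)\rangle=\mathbb E\langle a-b,e\rangle=\sum_j\mathbb E(a_j-\alpha_jb_j)e_j.$$

The first equality holds because $\sum_lT_l$ is observed. The second uses $\mathbb Eb_je_j=0$.

Since $\mathbb E(a_j-\alpha_jb_j)^2=\alpha_j(1-\alpha_j)$, Cauchy–Schwarz gives

$$\kappa Q\le\sum_j\sqrt{\alpha_j}\sqrt{L\gamma_j(1-\alpha_j)}\le\sqrt{n\mathcal A\,Q}.$$

Thus $\kappa^2Q\le n\mathcal A$, and

$$2n\mathcal A\ge\sum_j\big[\alpha_j+\kappa^2L\gamma_j(1-\alpha_j)\big]\ge\sum_j\min\{1,\kappa^2L\gamma_j\}\ge N(\kappa^2LH_0).\qquad∎$$

## B PROOF OF THE GP BOUNDS

Divide all responses and functions by $\lambda$. Given its values on $X$, a posterior path follows the conditional prior, which does not involve $b$. It therefore suffices to consider these values.

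Write $K=k(X,X)/r^2=\Phi\Phi^\top$, where $\Phi$ has full column rank and rows $\phi_i^\top$. Then $|\phi_i|^2\le\rho-1$, and $f(X)=\Phi\theta$ with a standard Gaussian prior on $\theta$. Set $w_i=(1+b_i)/2$ and

$$B=\Phi^\top\Phi,\qquad A_b=I+\sum_iw_i\phi_i\phi_i^\top,\qquad\Sigma_b=\Phi A_b^{-1}\Phi^\top.$$

The posterior covariance of $f(X)$ is $\Sigma_b$, and $S=\Phi(I+B)^{-1}\Phi^\top$.

**Lemma B.1 (Subsampled covariance).**

$$\mathbb EA_b^{-1}\preceq\big(I+B/(2\rho)\big)^{-1},\qquad\mathbb E\Sigma_b\preceq2\rho S,\qquad\mathbb E(\Sigma_b\circ\Sigma_b)\preceq16\rho^2\,S\circ S.$$

*Proof.* We use a variational argument in the spirit of Bach (2017). Let the $w_i$ be independent Bernoulli($p$) variables, and let $A$ be the corresponding precision. For every $u$,

$$u^\top A^{-1}u=\min_t\Big\{\Big|u-\sum_iw_it_i\phi_i\Big|^2+\sum_iw_it_i^2\Big\}.$$

Choose $t_i=\phi_i^\top z$ for deterministic $z$. The expectation is then at most $|u-pBz|^2+p\rho\,z^\top Bz$. Minimising over $z$ in an eigenbasis of $B$ gives

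$$\mathbb EA^{-1}\preceq(I+pB/\rho)^{-1}\preceq(\rho/p)(I+B)^{-1}.$$

Taking $p=1/2$ proves the first two claims.

For the third, take two independent Bernoulli($1/4$) samples, with posterior covariances $\Sigma'$ and $\Sigma''$. Their union is a Bernoulli($7/16$) sample, so it can be coupled inside $D_b$. Then $\Sigma_b\circ\Sigma_b\preceq\Sigma'\circ\Sigma''$. Take expectations and use independence. ∎

### B.1 Upper Bound

Let $\mu_b$ be the posterior mean on $X$, and put $h=f_*(X)-\mu_b$. We use only the moment bounds

$$\mathbb E\xi_i^4\le C,\qquad\mathbb E[hh^\top\mid b]\preceq C\Sigma_b,\qquad\mathbb E[h_i^4\mid b]\le C(\Sigma_b)_{ii}^2. \tag{5}$$

In the Bayesian model they hold because $h\mid b\sim\mathcal N(0,\Sigma_b)$.

For fixed $f_*$, write $f_*(X)=\Phi\theta_*$. In the original units, $|\theta_*|\le\|f_*\|_{\mathcal H_k}/\sigma$. We have

$$h=\Phi A_b^{-1}\Big(\theta_*-\sum_iw_i\xi_i\phi_i\Big).$$

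For every $u$,

$$|A_b^{-1}u|^2+\sum_iw_i(u^\top A_b^{-1}\phi_i)^2=u^\top A_b^{-1}u.$$

The second- and fourth-moment formulas for independent sums now give (5) in this case too.

Apply Corollary 3.2 conditionally on $(f_*,\xi)$. Subadditivity gives

$$\mathcal I\le\tfrac34\mathbb E\operatorname{tr}W_{\rm tot}+3\,\mathbb E\Gamma(LW/2). \tag{6}$$

For the first term, put $g=f_1(X)-f_*(X)$. Then $\ell_i(f_1)-\ell_i(f_*)=\xi_ig_i-g_i^2/2$, and (5) gives $\mathbb E[g_i^4\mid b]\le C(\Sigma_b)_{ii}^2$. By Lemma B.1 and $S\preceq I$,

$$\mathbb E\operatorname{tr}W_{\rm tot}\le C\,\mathbb E\operatorname{tr}(\Sigma_b+\Sigma_b\circ\Sigma_b)\le C\rho^2\operatorname{tr}S\le C\rho^2\,\Gamma(LH).$$

For the second term, the Gaussian moment formula gives

$$\operatorname{Cov}(\ell(f_1)\mid b,y)=\big((\xi+h)(\xi+h)^\top\big)\circ\Sigma_b+\tfrac12\Sigma_b\circ\Sigma_b.$$

Write $\Xi=\operatorname{diag}(\xi)$ and $\bar\Sigma=\mathbb E\Sigma_b$. Then

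$$W/2\preceq\Xi\bar\Sigma\Xi+W',\qquad W'=\mathbb E_b\big[(hh^\top)\circ\Sigma_b+\tfrac14\Sigma_b\circ\Sigma_b\big].$$

Sylvester's determinant identity, concavity and Lemma B.1 give

$$\mathbb E\Gamma(L\Xi\bar\Sigma\Xi)=\mathbb E\Gamma(L\bar\Sigma^{1/2}\Xi^2\bar\Sigma^{1/2})\le\Gamma(C\rho LS).$$

Likewise, (5) and Lemma B.1 give

$$\mathbb E\Gamma(LW')\le\Gamma(L\,\mathbb EW')\le\Gamma(C\rho^2L\,S\circ S).$$

Substituting into (6) proves $\mathcal I\le C\rho^2\Gamma(LH)$.

### B.2 Lower Bound from the Mean Channel

Given $y$, the pair consisting of $b$ and the transcript is independent of $f_*$. Revealing $f_*$ therefore leaves $a$ unchanged, so the attack may use $\theta_*$ and $\xi$.

Let $\bar\theta$ be the average draw. Define

$$\eta=\bar\theta-\theta_*,\qquad\bar A=I+B/2,\qquad G=(B+I/L)^{-1},\qquad s=\bar A\eta+\theta_*.$$

Give record $i$ the score $Q_i=\xi_i\,\phi_i^\top Gs$. Put $N_0=\operatorname{tr}GB=N(LK)\ge N(LS)$. The posterior formula gives, for an independent standard Gaussian $Z$,

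$$A_b\eta=\sum_iw_i\xi_i\phi_i-\theta_*+L^{-1/2}A_b^{1/2}Z. \tag{7}$$

**Correlation with membership.** By (7), $\mathbb E[\xi_is\mid b]=w_i\bar AA_b^{-1}\phi_i$. Since $b_iw_i=w_i$ and $G\bar A\succeq0$, Lemma B.1 gives

$$\mathbb E\langle b,Q\rangle=\operatorname{tr}G\bar A(I-\mathbb EA_b^{-1})\ge\operatorname{tr}G\bar AB(2\rho I+B)^{-1}\ge\frac{N_0}{2\rho}.$$

**Second moment.** Let $E_b=A_b-\bar A=\frac12\sum_ib_i\phi_i\phi_i^\top$. By (7),

$$s=\Big(\sum_iw_i\xi_i\phi_i+L^{-1/2}A_b^{1/2}Z\Big)-E_b\eta.$$

The bracket has second moment $B/2+\bar A/L\preceq G^{-1}$. Also

$$\mathbb E[\eta\eta^\top\mid b]=(1+1/L)A_b^{-1}\preceq2I,$$

so $E_b\eta$ has second moment at most $2\mathbb EE_b^2\preceq\frac{\rho-1}2B$. It follows that $\mathbb Ess^\top\preceq2\rho G^{-1}$.

Given $b$, the variables $\xi_i$ and $s$ are jointly centred Gaussian. Hence

$$\mathbb E|Q|^2\le3\,\mathbb E|\Phi Gs|^2\le6\rho N_0.$$

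Finally, $\mathbb E\langle b,Q\rangle=\mathbb E\langle a,Q\rangle$. Cauchy–Schwarz gives

$$n\mathcal A\ge\frac{N_0}{24\rho^3}\ge\frac{N(LS)}{24\rho^3}. \tag{8}$$

### B.3 Lower Bound from the Covariance Channel

Let $L\ge2$. Orthonormal contrasts of the draws yield $L-1$ conditionally independent samples from $\mathcal N(0,A_b^{-1})$. Keeping only these samples can only decrease $\mathcal A$.

They form a family (1) whose statistic has entries $-(\phi_i^\top\theta)^2/4$. By Lemma B.1,

$$\mathbb E\operatorname{Cov}(T\mid b)=\tfrac18\mathbb E(\Sigma_b\circ\Sigma_b)\preceq H_0:=2\rho^2S\circ S.$$

Put $E=A_b-A_{b'}$. Since $A_b,A_{b'}\preceq I+B$,

$$\langle b-b',m(b)-m(b')\rangle=\tfrac12\operatorname{tr}(EA_{b'}^{-1}EA_b^{-1})\ge\tfrac12\operatorname{tr}\big[(E(I+B)^{-1})^2\big]=\tfrac18\|b-b'\|_{S\circ S}^2.$$

Theorem 3.4 therefore applies with $\kappa=1/(16\rho^2)$ and gives

$$n\mathcal A\ge\frac12N\Big(\frac{L-1}{128\rho^2}S\circ S\Big)\ge\frac{N(L\,S\circ S)}{512\rho^2}. \tag{9}$$

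For $L=1$, use instead $N(S\circ S)\le\operatorname{tr}S\le2N(S)$. Now (8), (9) and subadditivity of $N$ prove the lower bound in Theorem 4.1.

The comparison of $\Gamma$ with $N$ follows from $H\preceq2I$ and $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$. ∎

## C SPECTRAL BOUNDS AND SPECIAL CASES

**Lemma C.1.** *Let $V\succeq0$ have decreasing eigenvalues $\gamma_j$, and let $\alpha>0$. If $\sum_{j>m}\gamma_j\le\tau(m+1)^{-\alpha}$ for all $m\ge0$, then $\Gamma(V)\le C_\alpha\tau^{1/(1+\alpha)}$.*

*Proof.* Taking $m=\lfloor j/2\rfloor$ gives $\gamma_j\le\tau(j/2)^{-1-\alpha}$. Hence

$$\Gamma(V)\le\int_0^\infty\log\big(1+\tau(t/2)^{-1-\alpha}\big)\,dt=C_\alpha\tau^{1/(1+\alpha)}.\qquad∎$$

### C.1 Smooth Models: Proof of Corollary 3.3

Condition on the pool, and let $c_l$ remove the terms free of $\theta$. For each $m$, piecewise Taylor approximation on a regular grid gives a function space of dimension at most $m/q$ that approximates every $h$ uniformly within $C\|h\|_{C^s}(m+1)^{-s/d}$. For small $m$ the zero space suffices.

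As $p$ ranges over this space and $j\le q$, the vectors $(u_j(y_i)p(x_i))_i$ span a subspace of dimension at most $m$. The expected squared distance of $T_l-c_l$ from it is at most $CnR(m+1)^{-2s/d}$.

By the variational characterisation of eigenvalues, Lemma C.1 applies to $V$ with $\tau=CnLR$ and $\alpha=2s/d$. Theorem 3.1(a) gives the result. For a random pool, apply Jensen's inequality to the conditional moment bounds, averaged over $l$. ∎

### C.2 Matérn Kernels

**Upper bound.** The spectral density satisfies $\hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. In the convolution $(\hat k*\hat k)(\omega)$, one argument has norm at least $|\omega|/2$. Thus $\hat k*\hat k\le C\hat k$, and

$$H\preceq K+K\circ K\preceq CK.$$

The space $\mathcal H_k$ is the Sobolev space of order $\nu+d/2$. Multiplication by a smooth cutoff, equal to one on $[0,1]^d$, maps it boundedly into the periodic Sobolev space on $[-1,2]^d$. By duality, $K$ is dominated by a constant multiple of the Gram matrix of

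$$\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-\nu-d/2}\cos\big(2\pi j^\top(x-x')/3\big).$$

Truncating this series to rank $m$ leaves trace at most $Cn(m+1)^{-2\nu/d}$. Lemma C.1 gives $\Gamma(LH)\le C(nL)^{d/(2\nu+d)}$ for every design. Combine this with Theorem 4.1 and $\mathcal A\le1$.

**Lower bound.** Partition the cube into $m$ equal cells, where $m$ is the largest $d$th power not exceeding $\min\{n,(nL)^{d/(2\nu+d)}\}$. Let $n_c$ count the points in cell $c$, and call the cell heavy if $n_c\ge n/(2m)$.

Heavy cells contain at least $n/2$ points, so their number is at least $n^2/(4\sum_cn_c^2)$. Boundedness of the density gives $\mathbb E\sum_cn_c^2\le Cn^2/m$. By Jensen's inequality, the expected number of heavy cells is $\gtrsim m$.

Retain at least a $3^{-d}$ fraction of them whose threefold enlargements have disjoint interiors. Let $\chi_c$ be a rescaled smooth bump, equal to one on cell $c$ and supported inside its enlargement. For $f=\sum_ct_c\chi_c$ and $u=f(X)$,

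$$\|f\|_{\mathcal H_k}^2\le Cm^{2\nu/d}|t|^2,\qquad|u|^2\ge\frac n{2m}|t|^2.$$

The first inequality follows by scaling at integer Sobolev orders and interpolating.

The reproducing property gives $|u|^4\le\|f\|_{\mathcal H_k}^2\,r^2u^\top Ku$. Thus $K$ has one eigenvalue $\gtrsim nm^{-1-2\nu/d}\ge1/L$ for each retained cell. Therefore

$$\mathbb EN(LH)\ge\mathbb EN(LS)\ge\tfrac12\mathbb EN(LK)\gtrsim m.$$

Theorem 4.1 completes the proof of Corollary 4.2(a). ∎

### C.3 Squared-Exponential and Linear Kernels

**Squared-exponential kernel.** For some $\beta>0$,

$$k(x,x')=e^{-\beta|x|^2/2}e^{-\beta|x'|^2/2}\sum_{j\ge0}\frac{(\beta x^\top x')^j}{j!}.$$

The terms with $j\le p$ have total rank at most $(p+1)^d$. The remainder has diagonal at most $Ce^{-p}$. Taking $p=\lceil\log(2+nt)\rceil$ gives

$$\Gamma(tK)\le C\log^{d+1}(2+nt),\qquad t\ge1. \tag{10}$$

The kernel $k^2$ is also squared-exponential, and $H\preceq K+K\circ K$. This proves Corollary 4.2(b).

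**Linear kernel.** The first design condition gives $S\asymp\frac dnk(X,X)$ in the semidefinite order. Hence

$$N(LS)\asymp d,\qquad L\,S\circ S\asymp tQ,\qquad t=Ld^2/n^2,\qquad Q_{ij}=(x_i^\top x_j)^2.$$

We have $\operatorname{tr}Q=n$, $\operatorname{rank}Q\le\min\{n,d^2\}$ and $\operatorname{tr}Q^2\le n+30n^2/d^2$. Cauchy–Schwarz and the trace and rank bounds give

$$\frac{(tn)^2}{tn+t^2\operatorname{tr}Q^2}\le N(tQ)\le\min\{tn,n,d^2\}.$$

The two sides agree up to constants. This proves Corollary 4.2(c). ∎

### C.4 GP Thompson Sampling: Proof of Corollary 4.3

Let $S_t$ be the smoother matrix of the first $t$ actions, padded with zeros to size $n$. Let $D=\operatorname{diag}(v_1,\dots,v_n)$. Given the past, the laws of draw $t+1$ under $b$ and $b'$ have the same covariance. Their KL divergence is

$$\frac{\|D(b-b')\|_{S_t}^2}{2\sigma_{t+1}^2r^2}.$$

Theorem 3.1(b)(ii) applies with $V_1=0$ and $V_{t+1}=16DS_tD/(\sigma^2r^2)$. Since $D^2\preceq M^2I$, it gives $\mathcal I\le C\,\mathbb E\Gamma(\sum_tS_t)$.

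Fix the actions, use the features of Appendix B, and put $A_t=I+\sum_{i\le t}\phi_i\phi_i^\top$. Let $m=\lceil\sqrt n\rceil$ and $t_0=m\lfloor t/m\rfloor$. For every $u$,

$$u^\top S_tu\le2\Big|\sum_{i\le t_0}u_i\phi_i\Big|^2+2\Big\|\sum_{t_0<i\le t}u_i\phi_i\Big\|_{A_t^{-1}}^2.$$

The first terms fall into at most $n/m$ nonzero groups, according to $t_0$. Each group sums to at most $2m$ times a padded principal submatrix of $K$. The second terms have total trace at most

$$2m\sum_i\phi_i^\top A_i^{-1}\phi_i\le2m\,\Gamma(K).$$

Subadditivity and (10) give, for every action sequence,

$$\Gamma\Big(\sum_tS_t\Big)\le\frac nm\Gamma(2mK)+2m\,\Gamma(K)\le C\sqrt n\log^{d+1}(2+n).$$

The claim follows from $n\mathcal A\le2\mathcal I$. ∎
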